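# How Many Samples Does Sample Dependence Need? An Exponential-to-Linear Threshold for Critical Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Luo constructed sample-dependent lifted saddles for one-hidden-layer networks with $m$ neurons and $d$ inputs, using more than $(d+1)m$ samples. They asked what happens when the sample size is held fixed. We show that $O(\min\{m,t2^t\})$ samples always suffice, where $t=\lceil m/(d-1)\rceil$, and we prove lower bounds for almost every parameter. For the Gaussian, erf and GELU activations, the least sample size $n_*$ satisfies $\log_2 n_*=(1+o(1))\min\{m/d,\log_2 m\}$ as $m/d\to\infty$. For tanh, sigmoid, softplus and swish, this formula holds up to a constant factor. For the exponential activation it fails.

## 1 Introduction

A critical point of a narrow neural network can be represented in a wider network in many ways. Some representatives are critical for all training samples that make the narrow point critical, while others are critical only for some of them. Zhang, Zhang and Luo [1] separate the two kinds by their sample-independent critical lifting operator.

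For one hidden layer, they obtain sample-dependent lifted saddles from $(d+1)m+2$ samples [1, Theorem 4.2.1 and its proof]. Their construction prescribes the inputs and solves a linear system for the outputs, which is why the parameter count appears. The lifting operator, however, ranges over inputs as well as outputs. In [1, Section 6] they ask whether sample-dependent lifted critical points exist when the samples vary but their number is fixed.

We answer this question for one hidden layer by locating the threshold. The results are the following.

- **(a)** For every non-polynomial analytic activation and every parameter, $(d+1)m+2$ can be replaced by $\min\{2m+2,\,t2^{t+2}\}$, where $t=\lceil m/(d-1)\rceil$.
- **(b)** For the Gaussian, erf and GELU activations and almost every parameter, little further improvement is possible. Up to width $d\log_2 d$, the threshold is $2^{m/d}$ within a factor $O(1+m/d)$. From width $(1+\varepsilon)d\log_2 d$ on, it is of order $m$.
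- **(c)** For tanh, sigmoid, softplus and swish, the threshold is at least of order $\min\{2^{\Omega(m/d)},\,m/\log m\}$. Some hypothesis on the activation is needed, because $O(1+m^2/d^2)$ samples suffice for $\sigma(z)=e^z$.

## 2 Related Works

**Lifted critical points.** Embeddings that preserve criticality go back to Fukumizu and Amari [2] and were developed into the Embedding Principle in [3]. Ding, Li and Sun [4] study which split points are minima and which are saddles. The function $\varphi_S$ below, and its use for detecting saddles, come from [5, 1].

**Independence on all data sets.** Our threshold is closely tied to the least number of inputs at which the parameter gradients of the network can be linearly dependent. For random inputs, independence persists nearly up to the parameter count [6]. Here the inputs are chosen after the weights. The closest result of this kind is the finite witness theorem of Amir et al. [7], which gives independence on all sets of $n$ inputs at a width of order $nd$. This corresponds to a lower bound $n_*\gtrsim m/d$. We start from a dimension count of the same kind, but obtain a bound exponential in $m/d$.

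**Tools.** The cube in our upper bound is the classical switching component of discrete tomography, and we combine it with a topological lemma from [8]. Lemma A.1.2 borrows ideas from Matoušek, Přívětivý and Škovroň [9], who use connectivity under subsets of directions, and from Alon, Bucić and Sauermann [10], who compare rational dimension with a parameter count. We also use the discrete Brascamp–Lieb inequality [11], Ax's theorem [12], and a form of the Dvir–Shpilka bound for locally decodable codes [13]. The idea of using such codes to bound the rank of an identity is also from [13].

## 3 Preliminaries

Throughout, $d\ge2$ and logarithms have base 2. Inputs in $\mathbb R^d$ are *admissible* if they are nonzero and no two are equal or opposite.

### 3.1 Networks and Activations

We consider
$$H(\theta,x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad \theta=(a_k,w_k)_{k=1}^m,$$
where $\sigma:\mathbb R\to\mathbb R$ is analytic and not a polynomial. For admissible inputs, the functions $w\mapsto\sigma(w\cdot x_i)$ are linearly independent [1, Lemma A.1.1].

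**Definition 3.1 (two types of activation).** Suppose that $\sigma''$ is even or odd.

- $\sigma$ has *Gaussian type* if $\sigma''(z)=p(z)e^{-\alpha z^2}$ for a nonzero polynomial $p$ and some $\alpha>0$.
- $\sigma$ has *logistic type* if $\sigma'(z)=p\big(z,1/(1+e^{\alpha z})\big)$ for some $\alpha>0$ and a polynomial $p$ of positive degree in its second variable.

The Gaussian, erf and GELU have Gaussian type. Tanh, sigmoid, softplus and swish have logistic type. Both types satisfy
$$\sigma'(-z)=\pm\sigma'(z)+\text{const}.\tag{1}$$

### 3.2 Loss Function

For samples $S=(x_i,y_i)_{i=1}^n$, put $R_S(\theta)=\sum_i\ell(H(\theta,x_i),y_i)$. We keep the hypotheses of [1, Theorem 4.2.1].

**Assumption 3.1.** The function $\ell\ge0$ is analytic. Each of $\ell(p,q)$ and $\partial_p\ell(p,q)$ vanishes exactly when $p=q$. For every $p$, the range of $\partial_p\ell(p,\cdot)$ contains a neighborhood of $0$.

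A *saddle* is a critical point that is neither a local minimum nor a local maximum.

## 4 Critical Lifting at a Fixed Sample Size

Fix a width $m'>m$. Let $\mathcal F(\theta)$ be the set of parameters of width $m'$ with the same output function as $\theta$. Let $\mathcal C_{\theta,S}$ be the set of critical points of $R_S$ in $\mathcal F(\theta)$.

**Definition 4.1 (threshold).** Let $\mathcal S_n(\theta)$ consist of all sample sets of size $n$ for which $\theta$ is critical, and put
$$\tau_n(\theta)=\bigcap_{S\in\mathcal S_n(\theta)}\mathcal C_{\theta,S}.$$
A *sample-dependent lifted critical point at size $n$* is a point of $\mathcal C_{\theta,S}\setminus\tau_n(\theta)$ for some $S\in\mathcal S_n(\theta)$. The *threshold* $n_*(\theta)$ is the least $n$ at which one exists.

Call $\varphi(w)=\sum_{i=1}^n e_i\sigma(w\cdot x_i)$ an *$n$-term certificate* for $\theta$ if
$$\varphi\not\equiv0,\qquad \varphi(w_k)=0,\qquad\nabla\varphi(w_k)=0\qquad(1\le k\le m).$$

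**Proposition 4.1 (certificates).**

1. An $n$-term certificate gives sample-dependent lifted critical points at size $n$. The converse holds if all $a_k\ne0$.
2. Two linearly independent certificates on the same $n$ inputs give a sample-dependent lifted saddle at size $n$.

*Proof.* Set $\varphi_S(w)=\sum_i\partial_p\ell(H(\theta,x_i),y_i)\,\sigma(w\cdot x_i)$. At $\theta$ and at every point of $\mathcal F(\theta)$, the gradient of $R_S$ with respect to a neuron $(a,w)$ is $(\varphi_S(w),a\nabla\varphi_S(w))$.

Suppose that all $a_k\neq0$ and there is no $n$-term certificate. Then $\varphi_S\equiv0$ for every $S\in\mathcal S_n(\theta)$, so $\tau_n(\theta)=\mathcal F(\theta)$.

Now let $\varphi$ be a certificate. By Assumption 3.1, a small nonzero multiple of it equals $\varphi_S$ for some $S\in\mathcal S_n(\theta)$. Choose $w'$ with $\varphi(w')\ne0$. The point $\theta'=(\theta,0,w',\dots,0,w')$ is not critical for $S$, but it is critical for samples that $\theta$ fits exactly.

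If $\psi$ is a second, independent certificate, then $\varphi(w')\psi-\psi(w')\varphi$ is a certificate vanishing at $w'$. It yields $S'\in\mathcal S_n(\theta)$ for which $\theta'$ is critical. By analyticity, an arbitrarily small change of the last input weight makes $\partial R_{S'}/\partial a_{m'}$ nonzero, and this change preserves the loss. Thus $\theta'$ is a saddle. ∎

### 4.1 Sample Sets That Suffice

**Theorem 4.1.1 (upper bound).** Let $t=\lceil m/(d-1)\rceil$. Every $\theta$ has sample-dependent lifted saddles, with admissible inputs, at every size
$$n\ge\min\{2m+2,\ t\,2^{t+2}\}.$$

*Proof.* We may add terms with coefficient zero, so it suffices to construct two independent certificates within each bound.

First take $x_i=iv$ for $1\le i\le 2m+2$, where $v\neq0$. Since $\nabla\varphi$ is a multiple of $v$, the vanishing conditions are $2m$ linear equations in the $e_i$. They have two independent solutions.

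For the second bound, split the weights into $t$ groups of size at most $d-1$. Choose $u_j\ne0$ orthogonal to group $j$, and define
$$\Psi(\xi,w)=\sum_{\epsilon\in\{0,1\}^t}(-1)^{\epsilon_1+\dots+\epsilon_t}\,\sigma\Big(w\cdot\Big(\xi+\sum_j\epsilon_ju_j\Big)\Big).$$
The function $\Psi(\xi,\cdot)$ vanishes on each hyperplane $u_j^\perp$. For $w_k$ in group $j$, we therefore have $\Psi(\xi,w_k)=0$ and $\nabla_w\Psi(\xi,w_k)=g_k(\xi)u_j$ with $g_k$ continuous.

Since $t(d+1)>m$, Lemma A.1.1 gives a nontrivial relation $\sum_i c_i\,(g_k(\xi_i))_{k=1}^m=0$ among at most $2t$ distinct points of any prescribed ball. Then $\varphi=\sum_ic_i\Psi(\xi_i,\cdot)$ satisfies the vanishing conditions and has at most $t2^{t+1}$ terms.

Place the ball so that all inputs have positive first coordinate. The distinct inputs are then admissible. The lexicographically largest input cannot cancel, so $\varphi\not\equiv0$. A second, distant ball gives a certificate on disjoint inputs. ∎

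**Proposition 4.1.2 (exponential activation).** Let $\sigma(z)=e^z$ and $q=\lfloor m/(d+1)\rfloor+1$. Then $n_*(\theta)\le q(2q+1)$ for every $\theta$.

*Proof.* Apply Lemma A.1.1 to $\xi\mapsto(e^{w_k\cdot\xi})_k$. This gives a nonzero sum $\psi$ of at most $2q$ exponentials that vanishes at every $w_k$. Its square is a certificate with at most $q(2q+1)$ terms. ∎

### 4.2 Lower Bounds

The next theorem is the main result.

**Theorem 4.2.1 (lower bound).** For Lebesgue almost every $\theta$, the threshold $n=n_*(\theta)$ satisfies
$$m\le d\log n+76n+24d\qquad\text{if $\sigma$ has Gaussian type},\tag{2}$$
$$m\le 92\,(n+d)\log(8n)\qquad\text{if $\sigma$ has logistic type}.\tag{3}$$

**Remark 4.1.** The null set does not depend on the samples. Below the threshold, the gradients $\nabla_\theta H(\theta,x_i)$ are linearly independent for *all* admissible inputs. Any such samples that make $\theta$ critical have zero loss, so they give no lifted saddle at all. An exceptional set is unavoidable, as Section 5 shows.

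*Outline of proof.* Certificates whose inputs span $s$ dimensions have $O(s(n+d))$ parameters. If they exist for a set of weights of positive measure, then some certificate has critical manifolds through $w_1,\dots,w_m$ of total codimension $O(s(n+d))$.

On a critical manifold of small codimension, every input $x$ outside a small subspace must have a twin $x'$ with $w\cdot x=\pm w\cdot x'$. This is where the type of $\sigma$ is used. Generic weights allow that many twins only in a large input set. The full proof is in Appendix A.2.

**Corollary 4.2.2 (location of the threshold).** The following hold for almost every $\theta$.

1. For Gaussian type and $m\le d\log d$,
$$2^{m/d-100}\le n_*\le16\,(m/d+2)\,2^{m/d}.$$
2. For Gaussian type, $0<\varepsilon\le1$ and $m\ge(1+\varepsilon)d\log d$, we have $\Omega(\varepsilon m)\le n_*\le 2m+2$.
3. As $m/d\to\infty$, the ratio of $\log n_*$ to $\min\{m/d,\log m\}$ tends to $1$ for Gaussian type. For logistic type it stays between two positive absolute constants.

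*Proof.* Write $n=n_*$. For Gaussian type, (2) gives $n\ge2^{m/d-100}$ whenever $n\le d$. This proves the lower bound in part 1, since there $d\ge 2^{m/d}$. The upper bound follows from $t\le m/d+2$.

In part 2, the same observation gives $d\le2^{100}n$. Since $d\log(n/d)\le n$, inequality (2) yields $m-d\log d\le77n+24d=O(n)$.

In part 3, suppose first that $n>d$. Either inequality gives $m=O(n\log n)$, so $\log n\ge(1-o(1))\log m$. If $n\le d$, then (2) gives $\log n\ge m/d-100$, and (3) gives $\log n\ge m/(184d)-3$. The upper bounds follow from Theorem 4.1.1, because $m/d\le\log m$ forces $d\to\infty$. ∎

## 5 Illustration

Take $\sigma=\tanh$, and suppose that all the weights are orthogonal to some $u\ne0$. This always holds when $m<d$. For $x$ not parallel to $u$, use the inputs $x-u,\ x,\ x+u$ with coefficients $1,-2,1$. Then
$$\varphi(w)=-\frac{2\tanh(w\cdot x)\,\sinh^2(w\cdot u)}{\cosh^2(w\cdot x)+\sinh^2(w\cdot u)}.$$
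This function vanishes to second order on $u^\perp$, so it is a certificate.

Choose $w'$ with $w'\cdot x=0$ and $w'\cdot u\ne0$. Then $(\theta,0,w')$ is a saddle. Moving $x$ off the hyperplane $w'^\perp$ destroys its criticality, while $\theta$ stays critical. Thus three samples suffice.

For $d=784$ and $m=512$, these three samples replace the $401{,}922$ used in [1]. For $m=2048$, Theorem 4.1.1 uses $96$ samples in place of $1{,}607{,}682$.

## 6 Conclusion and Discussion

For the standard analytic activations, the number of samples needed for sample dependence first grows exponentially in $m/d$. At a width of order $d\log d$, the growth becomes linear in $m$, up to a logarithm for logistic type. The threshold also distinguishes between activations, which the parameter count does not.

Some gaps remain. For Gaussian type, the bounds in the exponential range differ by a factor $O(1+m/d)$. For logistic type, we have not determined the base of the exponential, and we lose a factor $\log m$ at large width. The numerical constants are not optimized. Deeper networks are not treated.

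## A Appendix

### A.1 Preparing Lemmas

**Lemma A.1.1 ([8]).** Let $g$ be a continuous map from an open ball in $\mathbb R^d$ to $\mathbb R^m$, and let $q(d+1)>m$. Then some set of at most $2q$ distinct points has linearly dependent images.

*Proof.* Let $\xi_1,\dots,\xi_q$ range over disjoint open balls, and let $c_i>0$. By invariance of domain, $(c_i,\xi_i)_i\mapsto\sum_i c_ig(\xi_i)$ is not injective. Subtract two representations of one value. ∎

For a finite set $P\subset\mathbb R^d$ and $x\in P$, let $\deg_P(x)$ count the indices $k$ such that $w_k\cdot x=w_k\cdot x'$ for some $x'\in P\setminus\{x\}$.

**Lemma A.1.2.** Suppose that the $md$ coordinates of $w_1,\dots,w_m$ are algebraically independent over $\mathbb Q$. If $|P|=n\ge1$, then
$$\delta:=\min_{x\in P}\deg_P(x)\le\max\{m/2,\ d\log n+32n\}.$$

*Proof.* Translate $P$ so that $0\in P$. Let $V$ be its rational span, and put $r=\dim_{\mathbb Q}V<n$. For $n=1$ we have $\delta=0$, so assume $n\ge2$.

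*Step 1. Every $\mathbb Q$-subspace $V'\subseteq V$ satisfies*
$$\sum_k\dim_{\mathbb Q}(V'\cap w_k^\perp)\le(d+r)\dim_{\mathbb Q}V'.\tag{4}$$

Let the columns of the $d\times r$ matrix $X$ be a $\mathbb Q$-basis of $V$. Let $T_k\subseteq\mathbb C^r$ be the complex span of $\{u\in\mathbb Q^r:w_k\cdot Xu=0\}$. For a complex subspace $W$, put $f(W)=\sum_k\dim(W\cap T_k)$. Let $\mu$ be the maximum of $f(W)/\dim W$ over $W\ne0$. It suffices to show that $\mu\le d+r$.

Since $f(W+W')+f(W\cap W')\ge f(W)+f(W')$, a sum of maximizers is a maximizer. The largest maximizer $W_0$ is therefore preserved by every field automorphism of $\mathbb C$. Hence its reduced echelon basis is rational.

Let $X_0$ be the matrix of $X|_{W_0}$ in this basis. Its rank $s$ is positive, because $X$ is injective on $\mathbb Q^r$. Moreover,
$$\sum_k\dim X(W_0\cap T_k)=f(W_0)-f(W_0\cap\ker X)\ge\mu s.$$
The entries of $X_0$ generate a field of transcendence degree at most $s(d+r)$. Each $W_0\cap T_k$ has a rational basis, so $w_k$ satisfies $\dim X(W_0\cap T_k)$ independent linear equations over that field. Thus $md\le s(d+r)+md-\mu s$, as required.

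*Step 2. We have $\delta\le(d+r)\log n$.*

This is clear if $m\le d+r$. Otherwise put $\beta=1/(m-d-r)$. We use the following case of [11, Theorem 1.3].

> Let $\Gamma$ be a finitely generated torsion-free abelian group, let $\phi_k$ be homomorphisms from $\Gamma$ to finitely generated abelian groups, and let $0<\beta\le1$. Suppose that $\operatorname{rank}\Gamma'\le\beta\sum_k\operatorname{rank}\phi_k(\Gamma')$ for every subgroup $\Gamma'$. Then $\sum_{x\in\Gamma}\prod_kf_k(\phi_k(x))^\beta\le1$ for all probability mass functions $f_k$.

By (4), this applies to the group generated by $P$, with $\phi_k(x)=w_k\cdot x$. Let $f_k$ be the law of $w_k\cdot x$ for uniform $x\in P$. Each $x\in P$ contributes at least $(2^\delta n^{-m})^\beta$ to the sum. Therefore $2^\delta\le n^{d+r}$.

*Step 3.* Suppose that $\delta>m/2$ and $\delta>d\log n+32n$. Step 2 gives
$$r>32n/\log n\ge4\sqrt n.\tag{5}$$
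Call a nonempty set $A\subseteq P$ *small* if $|A|\le\sqrt n$. By Step 2 applied to $A$, some $x\in A$ has $\deg_A(x)\le\frac12(d+\sqrt n)\log n\le\delta/2$. So for at least $m/4$ indices $k$, this point has the same projection as a point outside $A$.

Draw $k_1,\dots,k_j$ independently and uniformly. Join two points of $P$ when their projections agree for one of these indices. At each draw, each small component merges with another component with probability at least $1/4$. The number of small components drops by at least half the number that merge. Its expectation after $j$ draws is therefore at most $n(7/8)^j$. There are at most $\sqrt n$ other components.

Differences within a component lie in $\sum_i(V\cap w_{k_i}^\perp)$. Taking expected dimensions and using (4), we get
$$r\le j(d+r)r/m+\sqrt n+n(7/8)^j.$$
Take $j=\lfloor m/(2(d+r))\rfloor$. By (5), $r\le4n(7/8)^j$.

Finally put $y=n/r\ge1$. By (5) again, $m\ge\delta>32y(d+r)$, so $j\ge16y-1$. Since $(7/8)^{16}<1/8$, we obtain $1\le\frac{32}7\,y\,8^{-y}\le\frac47$, a contradiction. ∎

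From now on, $Z\subseteq\mathbb R^d$ is an analytic submanifold of codimension $c$, analytically diffeomorphic to a ball. We work in the fraction field of the complex-valued analytic functions on $Z$. Let $K_0$ be the subfield generated over $\mathbb C$ by the $d$ coordinates of $w$.

**Lemma A.1.3.** Let $f_1,\dots,f_\rho$ be polynomials whose restrictions to $Z$ are $\mathbb Q$-linearly independent modulo constants. Then $K_0(e^{f_1},\dots,e^{f_\rho})$ has transcendence degree at least $\rho-c$ over $K_0$.

*Proof.* Ax's theorem [12, Theorem 3] states that, under this independence hypothesis,
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_\rho,e^{f_1},\dots,e^{f_\rho})\ge\rho+r,$$
where $r$ is the generic rank of $df_1,\dots,df_\rho$ on $Z$. Choose $d-c-r$ coordinates whose differentials raise this rank to $d-c$. Adjoining each of them raises the transcendence degree by one, since algebraic dependence implies dependence of differentials. The total is at least $\rho+d-c$, while $\operatorname{trdeg}_{\mathbb C}K_0\le d$. ∎

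Let $M$ be a subspace of a finite-dimensional $\mathbb Q$-vector space. Two distinct lines $C,C'$ through the origin are *$M$-partners* if $C+M=C'+M\ne M$.

**Lemma A.1.4 (after [13]).** Let $A$ be a finite nonempty set of lines, and let $M_1+\dots+M_J$ be a direct sum. Let $p_j$ be the fraction of $A$ having an $M_j$-partner in $A$. Then $\sum_jp_j\le\log|A|+2$.

*Proof.* Choose coordinates in blocks, corresponding to $M_1,\dots,M_J$ and then a complement. Represent each line by the vector whose first nonzero coordinate is $1$. For fixed $j$, the lines with $M_j$-partners fall into groups of mutual partners.

Suppose that a group has no nonzero coordinate before block $j$. Then all but at most one of its members, hence at least half, have their first nonzero coordinate in block $j$. Such groups contribute at most $2$ to $\sum_jp_j$.

In every other group, the representatives agree outside block $j$. Let $X$ be a uniformly random representative, with blocks $X_j$, and let $\mathbb H$ denote entropy. These groups contribute at most
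$$\sum_j\mathbb H(X_j\mid X_i,\ i\ne j)\le\sum_j\mathbb H(X_j\mid X_i,\ i<j)\le\log|A|.\qquad∎$$

### A.2 Proof of Results

Let $P$ be an admissible set of at most $n$ inputs. Let $e_x\ne0$ for $x\in P$, and let $b\in\mathbb R^d$. In the next two propositions we assume that
$$G(w)=b+\sum_{x\in P}e_x\sigma'(w\cdot x)\,x\tag{6}$$
vanishes on $Z$.

Write $z_x$ for the function $w\cdot x$ on $Z$, and put $U_0=\{u\in\mathbb R^d:z_u\text{ is constant}\}$. This space is normal to $Z$, so $\dim U_0\le c$. Distinct $x,x'\in P$ are *twins* if $z_x=\pm z_{x'}$, in which case $x\mp x'\in U_0$. An input with no twin is *single*.

**Proposition A.2.1 (Gaussian type).** The space $U_0$ and the single inputs span at most $6c$ dimensions.

*Proof.* We use a valuation to prevent cancellation in the Jacobian of $G$.

*Step 1: the valuation.* Put $E_x=e^{-\alpha z_x^2}$ and $K=K_0(E_x:x\in P)$. Let $\mathcal Q$ be the rational span of the $z_x^2$ modulo constants, and let $\rho$ be its dimension.

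Choose a transcendence basis of $K/K_0$ among the $E_x$. By Lemma A.1.3 it has at least $\rho-c$ elements. Assign them $\mathbb Q$-independent real values. This defines a monomial valuation that is trivial on $K_0$, and it extends along the remaining algebraic extension to $v:K^*\to\mathbb R$.

The rule $z_x^2\mapsto v(E_x)$ defines a $\mathbb Q$-linear map on $\mathcal Q$ with kernel of dimension at most $c$. Choose quadratic forms $q_1,\dots,q_c$ whose restrictions span this kernel.

*Step 2: ties lie in a small subspace.* Call two distinct inputs $x,x'$ a *tie* if $v(E_x)=v(E_{x'})$ and they are not twins. For a tie, $z_x^2-z_{x'}^2$ agrees on $Z$ with a combination of the $q_i$ and a constant. Differentiating gives
$$(w\cdot x)x-(w\cdot x')x'\in(T_wZ)^\perp+\operatorname{span}\{\nabla q_i(w)\}\qquad(w\in Z).\tag{7}$$
The space on the right has dimension at most $2c$.

Starting from $U_0$, repeatedly choose a tie $\{x,x'\}\not\subseteq U_{j-1}$ and set $U_j=U_{j-1}+\operatorname{span}\{x,x'\}$. Choose a linear functional $\lambda$ that vanishes on $U_{j-1}$ but not on both $x$ and $x'$. Applied to the left side of (7), it gives $w\cdot(\lambda(x)x-\lambda(x')x')$.

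This function is not identically zero on $Z$. If it were, then $\lambda(x)x-\lambda(x')x'\in U_0$. Applying $\lambda$ would give $\lambda(x)^2=\lambda(x')^2\ne0$, and $x,x'$ would be twins.

Hence at some $w\in Z$, the vector (7) of the $j$-th chosen tie lies in $U_j\setminus U_{j-1}$ for every $j$. These vectors are independent, so the process stops within $2c$ steps. It ends with a space $U'\supseteq U_0$ of dimension at most $5c$ that contains every tie.

*Step 3: the Jacobian.* At every $w\in Z$, the matrix
$$DG=\sum_xe_x\,p(z_x)E_x\,xx^{\mathsf T}$$
annihilates $T_wZ$, so it has rank at most $c$. Project both factors to $\mathbb R^d/U'$, combine the terms of twins, and discard zero terms. The result is a sum $\sum_i\gamma_i\bar x_i\bar x_i^{\mathsf T}$ of rank at most $c$.

Each $\gamma_i$ is a nonzero element of $K_0$ times $E_{x_i}$, and no ties remain. So the values $v(\gamma_i)$ are distinct. Every single input $x\notin U'$ survives, because $z_x$ is nonconstant and hence $p(z_x)\ne0$ in $K_0$.

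By the Cauchy–Binet formula, the determinant of this sum on $\operatorname{span}\{\bar x_i\}$ is
$$\sum_B\det(B)^2\prod_{i\in B}\gamma_i,$$
where $B$ ranges over the bases among the $\bar x_i$. With distinct weights $v(\gamma_i)$, the basis of least total weight is unique. One term therefore has strictly least valuation, and the determinant is a nonzero function. Thus the $\bar x_i$ span at most $c$ dimensions. ∎

**Proposition A.2.2 (logistic type).** The space $U_0$ and the single inputs span at most $23c\log(8n)$ dimensions.

*Proof.* Cancellation of poles will produce many partners, and Lemma A.1.4 limits their number.

We use places of fields. A place is the residue map of a valuation ring, with value $\infty$ outside that ring. Places can be composed. By Chevalley's extension theorem, a homomorphism from a subring to an algebraically closed field extends to a place.

*Step 1: poles.* Group the inputs outside $U_0$ by the rational line $C$ that they span in $\mathbb R^d/U_0$. Choose $x_C$ so that each input of the group is an integer multiple of $x_C$ modulo $U_0$.

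Let $\lambda$ be a real linear functional vanishing on $U_0$. Apply it to (6), use (1) to make the multiples positive, and combine twins. This gives
$$\sum_C\lambda(x_C)\,g_C=\text{const},\qquad g_C=\sum_j\eta_j\,\sigma'(q_jz_{x_C}+\gamma_j).\tag{8}$$
Within each $g_C$, the $\eta_j$ are nonzero, the $q_j$ are positive integers, the $\gamma_j$ are real, and the pairs $(q_j,\gamma_j)$ are distinct. None of these data depends on $\lambda$.

Discard the lines for which $g_C$ is an empty sum. The line of a single input is never discarded. Below, "line" means a remaining line, and all spans are taken in $\mathbb R^d/U_0$.

Put $y_C=e^{\alpha z_{x_C}}$, and let $K$ be generated over $K_0$ by the $y_C$. A monomial in the $y_C$ is constant exactly when the corresponding integer combination of the $x_C$ is zero. The $j$-th term of $g_C$ is a polynomial of positive degree in $1/(1+e^{\alpha\gamma_j}y_C^{q_j})$, with coefficients in $K_0$. Every place $\pi$ of $K$ that is trivial on $K_0$ therefore has two properties.

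- **(P1)** If $\pi(g_C)=\infty$, then $\pi(y_C)\in\mathbb C^*$.
- **(P2)** If $\pi(y_C)=\zeta_C$, then $\pi(g_C)=\infty$.

Here $\zeta_C$ is defined by choosing $j$ with $q_j$ largest and taking the root of $1+e^{\alpha\gamma_j}\zeta^{q_j}$ with least positive argument. No other denominator vanishes at this root, which gives (P2).

*Step 2: finding partners.* Let $V$ be a rational subspace spanned by lines, and let $L=K_0(y_C:C\subseteq V)$. Let $F$ be a set of lines whose $y_C$ are algebraically independent over $L$.

**Claim.** There is a rational subspace $M$, spanned by at most $2c$ lines, such that $M\cap V=0$ and every $C\in F$ outside the real span $\mathbb RM$ has an $M$-partner.

Let $\rho$ be the rational dimension of the span of all lines. Extend $F$ to a set $B$ of lines that gives a transcendence basis of $K/L$. By Lemma A.1.3, $|B|\ge\rho-c-\dim V$.

Consider pairs $(I,\pi)$, where $I\subseteq F$ and $\pi$ is a place of $K$ trivial on $L$, such that

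- $\pi(y_C)\in\mathbb C^*$ for $C\in I$;
- the $\pi(y_C)$ with $C\in B\setminus I$ are finite and algebraically independent over $L$.

Let $M(\pi)$ be the rational span of all lines with $\pi(y_C)\in\mathbb C^*$.

The sum of $V$, $M(\pi)$ and the lines of $B\setminus I$ is direct. To see this, write an integer relation as a constant monomial and apply $\pi$. Algebraic independence forces the exponents from $B\setminus I$ to vanish. The factor from $V$ lies in $L$ and must then be constant, so the component in $V$ vanishes too. Consequently
$$\dim M(\pi)\le c+|I|.$$

Choose a pair with $\dim M(\pi)\ge2|I|$ and $|I|$ as large as possible. The pair $(\emptyset,\mathrm{id})$ qualifies, so this choice exists. Put $M=M(\pi)$. Then $|I|\le c$ and $\dim M\le2c$.

Let $C\in F$ lie outside $\mathbb RM$, so that $C\notin I$. Compose $\pi$ with a place that sends $\pi(y_C)$ to $\zeta_C$ and is trivial on the field generated over $L$ by the other images from $B\setminus I$. This gives a pair $(I\cup\{C\},\pi')$. By maximality,
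$$\dim M(\pi')\le2|I|+1\le\dim M+1.$$

Use (8) with a functional $\lambda$ that vanishes on $\mathbb RM$ but not on $x_C$. By (P2), $\pi'(g_C)=\infty$. So another line $C'$ with $\lambda(x_{C'})\ne0$ has $\pi'(g_{C'})=\infty$. By (P1), $M(\pi')$ contains $M+C+C'$. Neither line lies in $M$, so the two are $M$-partners. This proves the claim.

*Step 3: a test sequence.* Put $h=\lceil\log n\rceil+2$ and $T=22ch+1$. Suppose, for a contradiction, that the lines span more than $22ch+c$ real dimensions.

Choose $C_1,\dots,C_T$ successively, with $C_i$ uniform in the set $A_i$ of lines $C$ such that

- $C$ is outside the real span of $C_1,\dots,C_{i-1}$;
- $y_C$ is transcendental over $K_0(y_{C_1},\dots,y_{C_{i-1}})$.

The set $A_i$ is nonempty. Indeed, the lines that fail the second condition include $C_1,\dots,C_{i-1}$, and by Lemma A.1.3 they span at most $i-1+c$ dimensions. Any line outside their real span belongs to $A_i$.

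For a subspace $M$, let $p_i(M)$ be the fraction of $A_i$ having an $M$-partner in $A_i$. Let $\chi_i(M)\in\{0,1\}$ indicate whether $C_i$ has one. Given the past, $2^{\chi_i}$ has mean $1+p_i\le4^{p_i}$. Hence $2^{\sum_i(\chi_i-2p_i)}$ has mean at most $1$.

At most $(n+1)^{2c}\le2^{2ch}$ subspaces are spanned by $2c$ or fewer lines. Summing over them, we can fix a sequence for which all such $M$ satisfy
$$\sum_i\chi_i(M)\le2\sum_ip_i(M)+2ch.\tag{9}$$

*Step 4: counting.* Put $J=4h$. We construct $M_1,\dots,M_J$ with direct sum. At stage $j$, apply the claim with $V=M_1+\dots+M_{j-1}$. Since $\operatorname{trdeg}(L/K_0)\le2c(j-1)$, we can take $F$ to consist of all but at most $2c(j-1)$ of the $C_i$.

The test sequence is independent both linearly and algebraically. So there are at most $2c$ indices $i$ for which $C_i$ lies in the real span of $M_j$ and the earlier lines. There are also at most $2c$ indices for which $y_{C_i}$ is algebraic over the field generated by $K_0$, the earlier $y$'s, and the $y_C$ with $C\subseteq M_j$.

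Every other $C_i\in F$ has an $M_j$-partner by the claim. That partner belongs to $A_i$, since otherwise $i$ would be one of the indices just excluded. Thus
$$\sum_i\chi_i(M_j)\ge T-2c(J+1).$$
On the other hand, Lemma A.1.4 gives $\sum_jp_i(M_j)\le h$ for each $i$. Averaging (9) over $j$, we get
$$T-2c(4h+1)\le T/2+2ch.$$
So $T\le20ch+4c\le22ch$, a contradiction.

The lines therefore span at most $22ch+c$ dimensions. Adding $\dim U_0\le c$ gives at most $23ch\le23c\log(8n)$. ∎

**Proof of Theorem 4.2.1.** Put $\kappa=6$ for Gaussian type and $\kappa=23\log(8n)$ for logistic type. Almost every $\theta$ has all $a_k\neq0$. By Proposition 4.1 and a countable union over $n$, it suffices to prove (2) or (3) whenever the weights admitting an $n$-term certificate form a non-null set.

*Step 1: normalization.* By (1), we can merge equal and opposite inputs and write the gradient of a certificate in the form (6). The set $P$ is nonempty. Otherwise the certificate would be affine, and it would vanish identically because it has a critical zero.

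We may fix $n'=|P|\le n$ and $s=\dim\operatorname{span}P\ge1$ while keeping a non-null set of weights. With the inputs ordered, the data $\omega=(P,e,b)$ range over an analytic manifold $\Omega$, and
$$\dim\Omega=s(n'+d-s)+n'+d\le2s(n+d).$$

*Step 2: critical manifolds.* The analytic set
$$\{(\omega,w_1,\dots,w_m):G_\omega(w_k)=0\text{ for all }k\}$$
is a countable union of analytic submanifolds [14]. By Sard's theorem, one of them has a nonempty open subset $Y$ that projects submersively to $\mathbb R^{md}$. Shrink $Y$ so that the maps $\omega$ and $(\omega,w_k)$ all have constant rank.

The projection of $Y$ is open. We can therefore fix a point of $Y$ whose weights have algebraically independent coordinates.

The fiber of $Y$ over this $\omega$ has dimension at least $md-\dim\Omega$. On this fiber, the map $w_k$ has some constant rank $d-c_k$. Its local image is an analytic ball $Z_k\ni w_k$ of codimension $c_k$, on which $G_\omega$ vanishes. The fiber has dimension at most $\sum_k(d-c_k)$, so
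$$\sum_kc_k\le2s(n+d).\tag{10}$$
Let $N_k$ be the span of $U_0$ and the single inputs, both taken for $Z_k$. Propositions A.2.1 and A.2.2 give $\dim N_k\le\kappa c_k$. If $Z_k$ is a point, this bound is trivial.

*Step 3: ordering the inputs.* Put $\Delta=\max\{m/2,\ d\log(2n)+64n\}$. For a nonempty $A\subseteq P$, apply Lemma A.1.2 to $A\cup(-A)$. By symmetry, a point of least degree can be taken in $A$.

Removing such points one at a time, we order $P$ as $x_1,\dots,x_{n'}$ with the following property. For each $i$, at least $m-\Delta$ indices $k$ satisfy
$$w_k\cdot x_i\ne\pm w_k\cdot x_j\quad\text{for all }j>i.\tag{11}$$

Let $V_i=\operatorname{span}\{x_1,\dots,x_i\}$, and consider one of the $s$ indices $i$ with $V_i\ne V_{i-1}$. If (11) holds, then on $Z_k$ the input $x_i$ is either single or the twin of an earlier input. In both cases $N_k$ contains a vector of $V_i\setminus V_{i-1}$. For fixed $k$, the vectors obtained from different $i$ are independent. With (10), this gives
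$$s(m-\Delta)\le\sum_k\dim N_k\le2\kappa s(n+d).$$
Therefore
$$m\le\max\big\{4\kappa(n+d),\ \ d\log(2n)+64n+2\kappa(n+d)\big\}.$$
For $\kappa=6$, this implies (2). For $\kappa=23\log(8n)$, the first entry is the larger one, and we obtain (3). ∎
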